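# Strongly Brillinger-mixing point processes are signed sums of Poisson cluster processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point process is strongly Brillinger-mixing when the total variation of its $k$-th factorial cumulant measure is of order at most $k!\,b^k$ per unit volume. We prove that every such process is a finite signed sum of dependent Poisson cluster processes whose cluster sizes have exponential tails. This yields a concentration inequality of Talagrand's type for suprema of innovations, with no entropy condition. In the stationary case, we deduce a functional central limit theorem over every countable Donsker class with bounded means. We also obtain laws of the iterated logarithm for bounded test functions. The rate $k!\,b^k$ is sharp: the representation and the central limit theorem can both fail as soon as $b$ is allowed to tend to infinity with $k$.

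*Keywords:* Spatial point processes; Brillinger mixing; Poisson cluster processes; Concentration inequalities; Donsker classes.

## 1. Introduction

The usual models for spatial point patterns are built in very different ways. Poisson cluster processes, such as the Neyman-Scott point process (NSPP), superpose independent groups of points. Determinantal and Gibbs processes come with no such independent pieces. Whatever the model $\mathbf X$ on $\mathbb R^d$, much of the inference rests on the innovations (Baddeley et al., 2005)

$$I_W(\mathbf X;\varphi)=\sum_{u\in \mathbf X\cap W}\varphi(u)-\mathrm E\sum_{u\in \mathbf X\cap W}\varphi(u),\tag{1}$$

where $W$ is a bounded Borel set and $\varphi$ is a test function.

Coeurjolly and Reynaud-Bouret (2019) used the cluster structure of an NSPP to prove a Bernstein-type inequality for (1). They deduced the almost sure rate $\sqrt{|W_n|\log|W_n|}$ along suitable convex windows. Pemantle and Peres (2014) and Coeurjolly (2015) treated determinantal and Gibbs processes by arguments specific to those models. For Poisson processes, Reynaud-Bouret (2003) also controls suprema over arbitrary classes of functions, as adaptive estimation requires.

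Asymptotic theory has a standard assumption which covers many models at once, namely Brillinger mixing, a bound on the cumulant measures (Ivanoff, 1982; Biscio and Lavancier, 2016; Heinrich, 2016). Cumulants give limit theorems and deviation bounds for one function at a time (Saulis and Statulevičius, 1991). The usual passage to a class of functions is by chaining, and it needs entropy or bracketing conditions, as for mixing sequences (Doukhan et al., 1995).

We show that the strong form of Brillinger mixing forces a cluster structure, even when the points repel each other. Every strongly Brillinger-mixing process, stationary or not, satisfies an exact identity

$$\mathbf X+\mathbf Y_0=\mathbf Y_1+\dots+\mathbf Y_m,\tag{2}$$

where all the $\mathbf Y_j$ are Poisson cluster processes and $\mathbf Y_0$ is independent of $\mathbf X$. The processes on the right are dependent, but this does not matter for convex inequalities. Bounds for empirical processes of independent data therefore pass to $\mathbf X$. To our knowledge, neither (2) nor these consequences of strong Brillinger mixing were known.

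Laws which become infinitely divisible after convolution with an infinitely divisible law are called quasi-infinitely divisible (Lindner et al., 2018; Passeggeri, 2020). We observe that a sufficiently thinned version of $\mathbf X$ has this property, using the classical relation between cumulant and Khinchin measures (Daley and Vere-Jones, 2003, Chapter 5). The closest statements we know are Gaussian. A subgaussian vector is dominated in convex order by a Gaussian one (van Handel, 2025), and is a sum of boundedly many Gaussian vectors (Hua et al., 2026). In a discrete setting, Li (2026) covers a random set by two Bernoulli sets, under a product bound on its correlations which NSPP do not satisfy. We use none of these three results.

Section 2 gives definitions and examples. Section 3 proves (2) and the concentration inequality. Section 4 derives the limit theorems, and Section 5 shows that the assumed growth of the cumulants cannot be relaxed.

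## 2. Spatial point processes, cumulants and clusters

Point processes are random locally finite counting measures on $\mathbb R^d$. Multiple points are allowed, and $+$ denotes superposition. We assume that the factorial moment measures $\alpha^{(k)}$ of $\mathbf X$ are finite on bounded sets. The factorial cumulant measures $\gamma^{(k)}$ are the symmetric signed measures defined by

$$\alpha^{(k)}=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\gamma^{(|B|)},$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. We call $\mathbf X$ *strongly Brillinger-mixing* if, for some locally finite measure $\mu$ and some $b\ge1$,

$$|\gamma^{(k)}|\big(A\times\mathbb R^{d(k-1)}\big)\le k!\,b^{k-1}\mu(A)\qquad\text{for all }k\ge1\text{ and Borel }A.\tag{3}$$

For stationary $\mathbf X$, one can take for $\mu$ a multiple of Lebesgue measure, and this is the notion used by Heinrich (2016).

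By symmetry and the arithmetic-geometric mean inequality, (3) implies

$$\frac1{k!}\int|h|^{\otimes k}\,\mathrm d|\gamma^{(k)}|\le b^{k-1}\int|h|^k\,\mathrm d\mu.\tag{4}$$

Hence, for complex $h$ with bounded support and $\|h\|_\infty<1/b$,

$$\mathrm E\prod_{u\in\mathbf X}(1+h(u))=\sum_{k\ge0}\frac1{k!}\int h^{\otimes k}\mathrm d\alpha^{(k)}=\exp\Big(\sum_{k\ge1}\frac1{k!}\int h^{\otimes k}\mathrm d\gamma^{(k)}\Big).\tag{5}$$

The second equality is the exponential formula, and (4) gives absolute convergence.

A *cluster measure* is a measure $Q$ on the nonzero finite counting measures $\xi$ such that $\int\xi(A)Q(\mathrm d\xi)<\infty$ for bounded $A$. The Poisson cluster process $\mathrm{PC}(Q)$ is the sum of the clusters of a Poisson process with intensity $Q$. Its law is characterized by

$$\mathrm E\prod_{u\in\mathbf Y}z(u)=\exp\int\Big(\prod_{u\in\xi}z(u)-1\Big)Q(\mathrm d\xi),\tag{6}$$

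for $0\le z\le1$ equal to $1$ outside a bounded set. Writing $|\xi|$ for the cluster size, let

$$\nu_\ell^Q(A)=\frac1\ell\int\xi(A)\mathbf 1(|\xi|=\ell)\,Q(\mathrm d\xi).$$

This is the intensity obtained by choosing one point uniformly in each cluster of size $\ell$. The cumulant measures of $\mathrm{PC}(Q)$ are nonnegative, with

$$\gamma^{(k)}\big(A\times\mathbb R^{d(k-1)}\big)=k!\sum_{\ell\ge k}\binom\ell k\nu^Q_\ell(A).\tag{7}$$

Condition (3) holds in the following cases.

- An inhomogeneous NSPP is a Cox process driven by $\sum_c\kappa(u,c)$, where the mothers $c$ are Poisson with intensity $\rho$. Its cumulant densities are $\int\prod_i\kappa(u_i,c)\rho(c)\mathrm dc$. So (3) holds, with $\mu$ the intensity measure, if $\sup_c\int\kappa(u,c)\mathrm du\le b$.
- By (7), it holds for stationary Poisson cluster processes whose cluster size has an exponential moment. Subcritical linear Hawkes processes are examples.
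- The $k$-th cumulant density of a determinantal or permanental process is, up to sign, a sum of $(k-1)!$ cyclic products of its kernel $K$. So (3) holds if $K$ is bounded and $\sup_u\int|K(u,v)|\mathrm dv\le b$, as for the Ginibre process.
- By the Mayer expansion, it holds for Gibbs processes with a pair potential $V\ge0$, $\int(1-e^{-V})<\infty$, and small activity (Ruelle, 1969, Chapter 4).

## 3. Main results

Given an integer $m$, colour the points of $\mathbf X$ independently and uniformly with $m$ colours. Write $\mathbf X=\mathbf X_1+\dots+\mathbf X_m$ for the colour classes.

**Theorem 1.** *Let $\mathbf X$ satisfy (3), and set $m=\lceil3b\rceil$ and $\nu=3\mu/(2b)$. There are cluster measures $Q^+$ and $Q^-$ with*

$$\nu_\ell^{Q^+}+\nu_\ell^{Q^-}\le2^{-\ell}\nu,\qquad\ell\ge1,\tag{8}$$

*and with the following property. If $\mathbf Y_1^-,\dots,\mathbf Y_m^-$ are independent $\mathrm{PC}(Q^-)$ processes, independent of the coloured process, then each $\mathbf Y_j=\mathbf X_j+\mathbf Y_j^-$ is a $\mathrm{PC}(Q^+)$ process.*

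*In particular, (2) holds with the $\mathrm{PC}(mQ^-)$ process $\mathbf Y_0=\sum_j\mathbf Y_j^-$. If $\mathbf X$ is stationary, these processes are jointly stationary.*

*Conversely, suppose that a point process has this property for some integer $m$ and some $Q^\pm$ satisfying (8) with $\nu$ locally finite. Then it satisfies (3) with $b=m$ and $\mu=2m\nu$.*

*Proof.* Write $\gamma^{(k)}=s_k|\gamma^{(k)}|$, where $s_k$ takes the values $\pm1$. Consider the triples $(k,u,S)$ with $k\ge1$, $u\in(\mathbb R^d)^k$ and $\emptyset\ne S\subset\{1,\dots,k\}$. For each $k$ and $S$, give them the measure $m^{-k}|\gamma^{(k)}|(\mathrm du)/k!$. Attach to a triple the cluster and the sign

$$\xi=\sum_{i\in S}\delta_{u_i},\qquad(-1)^{k-|S|}s_k(u).$$

Let $Q^\pm$ be the image under $\xi$ of this measure restricted to the triples of sign $\pm$. By (3), symmetry and $b/m\le1/3$,

$$\nu_\ell^{Q^+}+\nu_\ell^{Q^-}\le\sum_{k\ge\ell}\binom k\ell m^{-k}b^{k-1}\mu\le\frac\mu b\sum_{k\ge\ell}\binom k\ell3^{-k}=\frac{3\mu}{2b}\,2^{-\ell}.$$

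This is (8), and it shows that $Q^\pm$ are cluster measures.

Let $z$ be as in (6). Averaging over the colours and applying (5) with $h=(z-1)/m$ gives

$$\mathrm E\prod_{u\in\mathbf X_j}z(u)=\exp\Big(\sum_{k\ge1}\frac{m^{-k}}{k!}\int\prod_{i=1}^k(z(u_i)-1)\,\gamma^{(k)}(\mathrm du)\Big).$$

The numbers $(-1)^{k-|S|}$ sum to zero over all subsets $S$, so

$$\prod_{i=1}^k(z(u_i)-1)=\sum_{S\neq\emptyset}(-1)^{k-|S|}\Big(\prod_{i\in S}z(u_i)-1\Big).$$

Moreover $|\prod_{u\in\xi}z(u)-1|\le\xi(\{z\ne1\})$, which is integrable for $Q^++Q^-$. We may therefore separate the two signs:

$$\mathrm E\prod_{u\in\mathbf X_j}z(u)=\exp\int\Big(\prod_{u\in\xi}z(u)-1\Big)(Q^+-Q^-)(\mathrm d\xi).$$

Multiplying by the functional (6) of $\mathbf Y_j^-$ shows that $\mathbf Y_j$ is $\mathrm{PC}(Q^+)$. Summing over $j$ gives (2).

If $\mathbf X$ is stationary, the positive and negative parts of each $\gamma^{(k)}$ are invariant under diagonal shifts. Thus $Q^\pm$ are shift invariant, and the whole construction is stationary.

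For the converse, $\mathbf X_1\le\mathbf Y_1$ has locally finite factorial moment measures. These equal $m^{-k}\alpha^{(k)}$, so its cumulant measures are $m^{-k}\gamma^{(k)}$. By independence, they are also the differences of those of $\mathbf Y_1$ and $\mathbf Y_1^-$. Then (7) and (8) give

$$m^{-k}|\gamma^{(k)}|\big(A\times\mathbb R^{d(k-1)}\big)\le k!\sum_{\ell\ge k}\binom\ell k2^{-\ell}\nu(A)=2\,k!\,\nu(A).\qquad\square$$

**Remark 2.** For $-1\le h\le0$ with bounded support, the construction gives

$$\frac{\prod_{u\in\mathbf X}(1+h(u)/m)}{\mathrm E\prod_{u\in\mathbf X}(1+h(u)/m)}=\mathrm E\left[\frac{\prod_{u\in\mathbf Y_1}(1+h(u))}{\mathrm E\prod_{u\in\mathbf Y_1}(1+h(u))}\,\middle|\,\mathbf X\right].$$

The terms of degree $r$ in $h$ are compensated sums over $r$-tuples of points. Such a sum for $\mathbf X$ is thus $m^r$ times a conditional expectation of the same sum for one Poisson cluster process. We only use $r=1$ below.

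We now compare all processes satisfying (3) with a single reference model. Let $\mathbf C$ be a Poisson process with intensity $3\mu/b$, carrying independent marks $\zeta_c$ with density $e^{-|x|}/2$. Set

$$S_W(\varphi)=\sum_{c\in\mathbf C\cap W}\zeta_c\,\varphi(c).$$

The letter $L$ denotes universal constants.

**Theorem 3.** *Let $\mathbf X$ satisfy (3), and let $W$ be a bounded Borel set.*

*(i) For every $q$, every $\mu$-integrable $\varphi:W\to\mathbb R^q$ and every convex $F:\mathbb R^q\to\mathbb R$,*

$$\mathrm EF\big(I_W(\mathbf X;\varphi)\big)\le\mathrm EF\big(14\,b\,S_W(\varphi)\big).\tag{9}$$

*(ii) Let $\mathcal F$ be a countable class of real functions with $\|\varphi\|_\infty\le U$ and $\int_W\varphi^2\mathrm d\mu\le v$. Put $R=b\,\mathrm E\sup_{\mathcal F}|S_W(\varphi)|$. For all Borel sets $W_1\subset\dots\subset W_n=W$ and all $t\ge1$,*

$$\mathrm P\Big(\max_{i\le n}\sup_{\varphi\in\mathcal F}|I_{W_i}(\mathbf X;\varphi)|>L\big(R+\sqrt{bvt}+bUt\big)\Big)\le e^{-t}.\tag{10}$$

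*Proof.* (i) Since $\mathbf Y_1=\mathbf X_1+\mathbf Y_1^-$, we have

$$I_W(\mathbf X;\varphi)=m\,\mathrm E\big[I_W(\mathbf Y_1;\varphi)\mid\mathbf X\big].$$

By Jensen's inequality, it suffices to bound $\mathrm EF(mI_W(\mathbf Y_1;\varphi))$. Each of the next three operations can only increase this expectation, again by Jensen's inequality.

First, replace each cluster $\xi$ by $|\xi|\delta_u$, with $u$ uniform in $\xi$. The conditional mean of the new cluster is $\xi$. The resulting process is $\sum_\ell\ell\,\mathbf N_\ell$, with independent Poisson processes $\mathbf N_\ell$ of intensities $\nu^{Q^+}_\ell$. Second, raise these intensities to $2^{-\ell}\nu$, which adds an independent centred term to the innovation. Third, subtract an independent copy of the innovation. We obtain

$$\mathrm EF\big(I_W(\mathbf X;\varphi)\big)\le\mathrm EF\Big(m\sum_{c\in\mathbf C\cap W}\eta_c\varphi(c)\Big),\qquad\mathrm P(\eta_c=\pm\ell)=2^{-\ell-1},\quad\ell\geq1.$$

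Realize $\eta_c$ as $\mathrm{sign}(\zeta_c)\lceil|\zeta_c|/\log2\rceil$. Then

$$\mathrm E\big[|\zeta_c|\,\big|\,|\eta_c|=\ell\big]=(\ell-1)\log2+1-\log2\ge2\ell/7.$$

As $m\le4b$, it follows that $m|\eta_c|\le14b\,|\mathrm E[\zeta_c\mid\eta_c]|$. Given $\mathbf C$ and the $|\eta_c|$, the signs are independent and symmetric, so enlarging the coefficients increases the expectation of $F$. We may thus replace $m\eta_c$ by $14b\,\mathrm E[\zeta_c\mid\eta_c]$, and then by $14b\,\zeta_c$.

(ii) By monotone convergence, we may take $\mathcal F$ finite. Let $Z=\max_{\mathcal F}|S_W(\varphi)|$. Apply (9) to the vector $(\varphi\mathbf 1_{W_i})_{\varphi,i}$ with $F=\|\cdot\|_\infty^t$. The sequence $(S_{W_i})_i$ has independent symmetric increments, so Lévy's inequality gives

$$\Big\|\max_{i,\varphi}|I_{W_i}(\mathbf X;\varphi)|\Big\|_t\le28\,b\,\|Z\|_t.$$

By Markov's inequality, it remains to prove

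$$\|Z\|_t\le L\big(\mathrm EZ+\sqrt{vt/b}+Ut\big).\tag{11}$$

This uses standard tools. Following Coeurjolly and Reynaud-Bouret (2019), we first condition on the mothers. Put

$$H_1=\mathrm E[Z\mid\mathbf C],\qquad H_2=\max_{\mathcal F}\sum_{c\in\mathbf C\cap W}\varphi(c)^2.$$

As a function of the marks, $Z$ is $\sqrt{H_2}$-Lipschitz for the Euclidean norm and $U$-Lipschitz for the $\ell^1$ norm. Talagrand's inequality for the product exponential measure (Ledoux, 2001, Section 4.5) gives

$$\mathrm E[Z^t\mid\mathbf C]^{1/t}\le H_1+L\big(\sqrt{tH_2}+Ut\big).\tag{12}$$

Each $H_r$, $r=1,2$, is a nondecreasing subadditive function of $\mathbf C\cap W$, and is at most $U^r$ on a single point. We use Talagrand (1995, Theorem 3.1.1): in a product space, outside an event of probability $2^{-k}\mathrm P(A)^{-2}$, there are two elements of $A$ such that all but at most $k$ coordinates of the outcome agree with one of them. Approximate $\mathbf C\cap W$ in total variation by superpositions of independent configurations with at most one point, and take $A=\{H_r\le3\mathrm EH_r\}$. This yields

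$$\mathrm P\big(H_r>6\mathrm EH_r+kU^r\big)\le4\cdot2^{-k},$$

hence $\|H_r\|_t\le L(\mathrm EH_r+tU^r)$.

Finally, let $\varepsilon_c=\mathrm{sign}(\zeta_c)$. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and $\mathrm E|\zeta_c|=1$ give

$$\mathrm EH_2\le\frac{3v}b+2\,\mathrm E\max_{\mathcal F}\Big|\sum_{c\in\mathbf C\cap W}\varepsilon_c\varphi(c)^2\Big|\le\frac{3v}b+8U\,\mathrm EZ.$$

Take $L^t$ norms in (12) and use $2\sqrt{Ut\,\mathrm EZ}\le Ut+\mathrm EZ$ to obtain (11). $\square$

**Remark 4.** The term $R$ involves only independent data, and its order is optimal under (3). Indeed, take Poisson mothers with intensity $\mu/b$. At each mother, place a Poisson number of points whose parameter is exponential with mean $b$. This process satisfies (3) with equality, and Jensen's inequality and symmetrization give $\mathrm E\sup_{\mathcal F}|I_W(\mathbf X;\varphi)|\ge R/4$. For other processes, such as hyperuniform ones, the expected supremum may be much smaller than $R$. We do not claim concentration around it.

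## 4. Weak and almost sure behaviour of $I_W(\mathbf X;\varphi)$

For a single function, the classical cumulant method suffices. Test functions are extended by zero outside their window, and their $L^p$ norms in the next lemma refer to $\mu$.

**Lemma 5.** *Under (3),*

$$\big|\mathrm{Cov}\big(I_W(\mathbf X;\varphi),I_W(\mathbf X;\psi)\big)\big|\le3b\min\big(\|\varphi\|_2\|\psi\|_2,\ \|\varphi\|_1\|\psi\|_\infty\big).\tag{13}$$

*For complex $\theta$ with $|\theta|\,\|\varphi\|_\infty\le1/(4b)$,*

$$\mathrm Ee^{\theta I_W(\mathbf X;\varphi)}=\exp\Big(\frac{\theta^2}2\mathrm{Var}\,I_W(\mathbf X;\varphi)+\Delta\Big),\qquad|\Delta|\le20\,b^2|\theta|^3\|\varphi\|_3^3.\tag{14}$$

*Proof.* The covariance equals $\int\varphi\psi\,\mathrm d\gamma^{(1)}+\int\varphi\otimes\psi\,\mathrm d\gamma^{(2)}$, which gives (13).

For (14), put $g=\theta\varphi$ and apply (5) to $h=e^g-1$. We have $|h|\le2|g|$, $|h-g|\le|g|^2$ and $|h-g-g^2/2|\le|g|^3$. Replacing $h$ by $g+g^2/2$ in the term $k=1$ costs at most $\|g\|_3^3$. Replacing it by $g$ in the term $k=2$ costs at most $3b\|g\|_3^3$. By (4), the terms $k\ge3$ sum to at most $16b^2\|g\|_3^3$. $\square$

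We let test functions act through covariates. Consider bounded Borel windows $W_n$ with $v_n=\mu(W_n)\to\infty$, and measurable maps $z_n$ from $W_n$ to a probability space $(\mathcal Z,\Pi)$. We assume that, for some constant $a$,

$$\mu\{u\in W_n:z_n(u)\in\cdot\,\}\le a\,v_n\,\Pi(\cdot)\qquad\text{for all }n.\tag{15}$$

A class $\mathcal F\subset L^2(\Pi)$ is $\Pi$-Donsker if the empirical process of an independent sample from $\Pi$ converges in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

**Proposition 6.** *Assume (3) and (15). Let $\mathcal F$ be a countable $\Pi$-Donsker class with $\sup_{\mathcal F}|\int f\,\mathrm d\Pi|<\infty$. If the covariances of*

$$\mathbb G_n(f)=v_n^{-1/2}I_{W_n}(\mathbf X;f\circ z_n)$$

*converge, then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process.*

*In particular, let $\mathbf X$ be stationary and strongly Brillinger-mixing, and let $\Pi$ be uniform on a bounded set $W$ of positive volume. Then, for every such class $\mathcal F$,*

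$$\Big(r^{-d/2}I_{rW}\big(\mathbf X;f(\cdot/r)\big)\Big)_{f\in\mathcal F}\Longrightarrow\sigma\,\mathbb W\qquad(r\to\infty),\tag{16}$$

*where $\mathbb W$ is Gaussian white noise on $W$ and $\sigma^2=\lim r^{-d}\,\mathrm{Var}\,\mathbf X([0,r]^d)$.*

*Proof.* The class $\mathcal F$ is totally bounded in $L^2(\Pi)$. Let $\mathcal F_\delta$ be the set of differences of its elements with $L^2(\Pi)$ norm at most $\delta$. For a class $\mathcal H$, put

$$e_{\mathcal H}(N)=\mathrm E\sup_{f\in\mathcal H}\Big|\sum_{i\le N}\zeta_if(Z_i)\Big|,$$

with independent $Z_i\sim\Pi$ and independent marks $\zeta_i$ as above. The multiplier central limit theorem, in its form for expectations (van der Vaart and Wellner, 1996, Lemmas 2.3.11 and 2.9.1, Theorem 2.9.2), gives

$$\sup_N\frac{e_{\mathcal F}(N)}{\sqrt N}<\infty,\qquad\lim_{\delta\to0}\limsup_{N\to\infty}\frac{e_{\mathcal F_\delta}(N)}{\sqrt N}=0.\tag{17}$$

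Map the mothers by $z_n$, and complete their intensity to $(3av_n/b)\Pi$ with independent points. If $M_n$ is Poisson with mean $3av_n/b$, we get

$$\mathrm E\sup_{f\in\mathcal H}|S_{W_n}(f\circ z_n)|\le\mathrm E\,e_{\mathcal H}(M_n)\le2\,e_{\mathcal H}\big(\lceil3av_n/b\rceil\big).\tag{18}$$

The last inequality holds because $e_{\mathcal H}$ is nondecreasing and subadditive. Now (9), (17) and (18) give asymptotic equicontinuity:

$$\lim_{\delta\to0}\limsup_n\mathrm E\sup_{\mathcal F_\delta}|\mathbb G_n|=0.$$

For bounded $f$, (14) gives $\mathrm Ee^{\mathrm i\mathbb G_n(f)}-e^{-\mathrm{Var}\,\mathbb G_n(f)/2}\to0$. This extends to all $f\in L^2(\Pi)$, since $\mathrm{Var}\,\mathbb G_n(f)\le3ab\int f^2\mathrm d\Pi$ by (13). The finite-dimensional laws therefore converge.

For (16), take $W_n=r_nW$ and $z_n(u)=u/r_n$ with $r_n\to\infty$. By stationarity, $\gamma^{(1)}$ is $\rho$ times Lebesgue measure, and $\gamma^{(2)}$ has a finite signed reduced measure $\gamma_{\rm red}$. The covariance on the left of (16) is

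$$\rho\int fg+\iint f(x)g(x+y/r)\,\mathrm dx\,\gamma_{\rm red}(\mathrm dy).$$

It tends to $\sigma^2\int fg$, by continuity of translations in $L^2$ and dominated convergence. $\square$

Log-Gaussian Cox processes do not satisfy (3) in general, but they can be cut into layers which do.

**Proposition 7.** *For the same classes $\mathcal F$, the convergence (16) holds for the Cox process driven by $e^{G}$, where $G$ is a measurable stationary Gaussian field with integrable covariance.*

*Proof.* Write $e^x=\sum_{j\in\mathbb Z}\phi_j(x)$ with $\phi_j(x)=\pi^{-1/2}\int_j^{j+1}e^{x-(x-s)^2}\mathrm ds$. Cauchy's estimate on unit circles gives

$$|\phi_j^{(q)}(x)|\le C\,q!\,e^{j-(x-j)^2/2}.$$

We have $\mathbf X=\sum_j\mathbf X^{(j)}$, where $\mathbf X^{(j)}$ is driven by $\phi_j(G)$. The cumulant densities of $\mathbf X^{(j)}$ are the joint cumulants of the variables $\phi_j(G(u_i))$. For $k\ge2$, the tree formula (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995) writes them as

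$$\sum_T\ \prod_{\{i,i'\}\in T}\mathrm{Cov}\big(G(u_i),G(u_{i'})\big)\ \mathrm E_T\prod_{i=1}^k\phi_j^{(d_i)}(G_i).$$

Here $T$ runs over the trees on $\{1,\dots,k\}$, the $d_i$ are the degrees, and $\mathrm E_T$ refers to a probability under which each $G_i$ has the law of $G(0)$.

There are $(k-2)!/\prod_i(d_i-1)!$ trees with given degrees, so $\sum_T\prod_id_i!\le8^k(k-2)!$. Bound the factors $i\ge2$ by their suprema, use $\mathrm Ee^{-(G(0)-j)^2/2}\le Ce^{-cj^2}$ for the first, and integrate $u_2,\dots,u_k$ along the tree. This shows that $\mathbf X^{(j)}$ satisfies (3) with $b_j=Ce^{|j|}$ and with $\mu$ of constant density $\mu_j=Ce^{|j|-cj^2}$. The same computation gives (3) for $\sum_{|j|\le J}\mathbf X^{(j)}$, which therefore obeys (16) with some constant $\sigma_J$.

By (9), (17) and the first inequality in (18), layer $j$ contributes at most $C\sqrt{b_j\mu_j}$ to the expected supremum norm in (16), uniformly in $r$. These bounds are summable. By (13), they also give $\sigma_J\to\sigma$. Letting $J\to\infty$ ends the proof. $\square$

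We turn to the almost sure rate.

**Proposition 8.** *Assume (3). Let $(W_n)$ be increasing, with $v_n\to\infty$, and let $z_n=z$ not depend on $n$. Let $\mathcal F$ be uniformly bounded. Suppose either that $\mathcal F$ is finite, or that it is countable and $\Pi$-Donsker and (15) holds. Put*

$$D_n=\sup_{f\in\mathcal F}|I_{W_n}(\mathbf X;f\circ z)|,\qquad s_n^2=\sup_{f\in\mathcal F}\mathrm{Var}\,I_{W_n}(\mathbf X;f\circ z).$$

*Then $D_n=\mathcal O(\sqrt{v_n\log\log v_n})$ almost surely. If moreover $\liminf s_n^2/v_n>0$ and $\limsup v_{n+1}/v_n<\infty$, then*

$$\limsup_{n\to\infty}\frac{D_n}{\sqrt{2s_n^2\log\log v_n}}=1\qquad\text{almost surely}.$$

**Remark 9.** For a single function, this replaces $\log$ by $\log\log$ in Proposition 3 of Coeurjolly and Reynaud-Bouret (2019). It also removes the convexity and summability assumptions made there on the windows.

*Proof.* Write $I_W(f)$ for $I_W(\mathbf X;f\circ z)$.

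*Upper bound.* Fix $\delta\in(0,1)$ and $q=1+\delta^2$. Constants $C$ do not depend on $\delta$. Consider the nonempty blocks $B_j=\{n:q^j\le v_n<q^{j+1}\}$, and let $n_j=\min B_j$. Let $\mathcal F_0\subset\mathcal F$ be a finite $\delta$-net in $L^2(\Pi)$. For $n\in B_j$,

$$D_n\le\max_{\mathcal F_0}|I_{W_{n_j}}(f)|+\max_{\mathcal F_0}|I_{W_n\setminus W_{n_j}}(f)|+\sup_{\mathcal F_\delta}|I_{W_n}(f)|.$$

If $\mathcal F$ is finite, take $\mathcal F_0=\mathcal F$ and omit the last term.

Apply (10) over the block, with $t=2\log j$, to each function in the second term and to the class in the third. In both cases $v\le C\delta^2q^j$. Also $R=\mathcal O(q^{j/2})$, by the variance of $S_W$ in the first case and by (17)–(18) in the second. By the Borel-Cantelli lemma, both terms are eventually at most $C\delta\sqrt{q^j\log j}$ throughout $B_j$.

For the first term, put $\bar s_j^2=s_{n_j}^2+\delta^2q^j$. Apply (14) with $\theta=\pm\sqrt{2\log j}/\bar s_j$, for which $\Delta\to0$. For $f\in\mathcal F_0$, this gives

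$$\mathrm P\big(|I_{W_{n_j}}(f)|>(1+\delta)\bar s_j\sqrt{2\log j}\big)=\mathcal O(j^{-1-2\delta}).$$

By (13), $s_n\le Cq^{j/2}$ and $s_{n_j}\le s_n+C\delta q^{j/2}$ on $B_j$. Since $\log\log v_n\sim\log j$ there, almost surely

$$D_n\le\sqrt{2s_n^2\log\log v_n}+C\delta\sqrt{v_n\log\log v_n}$$

for large $n$. This proves both upper bounds.

*Lower bound.* Fix $\varepsilon\in(0,1)$, and now let $n_j$ be the first index with $v_n\ge\exp(j^{1+\varepsilon})$. Then $v_{n_j}\asymp\exp(j^{1+\varepsilon})$. Choose $f_j\in\mathcal F$ with $\mathrm{Var}\,I_{W_{n_j}}(f_j)\sim s_{n_j}^2$. Let $T_j$ be this innovation divided by its standard deviation, and let $\varphi_j$ be the corresponding normalized test function.

For $J\le i<j\le2J$, we have $\|\varphi_i\|_\infty+\|\varphi_i\|_3^3=\mathcal O(e^{-J/2})$, and likewise for $\varphi_j$. By (13),

$$\mathrm{Cov}(T_i,T_j)=\mathcal O\big(\sqrt{v_{n_i}/v_{n_j}}\big)=\mathcal O\big(e^{-J^\varepsilon/2}\big).$$

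By (14), the characteristic function of $(T_i,T_j)$ is thus within $\mathcal O(J^{-3})$ of the standard Gaussian one on $[-J,J]^2$.

Fix a nonzero smooth function $0\le g\le1$ supported in $[0,1]$. Put $g_J(x)=g(x-\sqrt{2(1-\varepsilon)\log J})$. Its standard Gaussian mean is $p_J=J^{-1+\varepsilon+o(1)}$. Since $|\widehat g_J|=|\widehat g|$ decreases rapidly, Fourier inversion gives

$$\mathrm Eg_J(T_j)=p_J+\mathcal O(J^{-3}),\qquad\mathrm Eg_J(T_i)g_J(T_j)=p_J^2+\mathcal O(J^{-3}).$$

Hence $V_J=\sum_{j=J}^{2J}g_J(T_j)$ satisfies $\mathrm EV_J\to\infty$ and $\mathrm{Var}\,V_J\le\mathrm EV_J+o(1)$. So $\mathrm P(V_J>0)\to1$, and almost surely $V_J>0$ infinitely often. It follows that $\limsup T_j/\sqrt{2\log j}\ge\sqrt{1-\varepsilon}$. As $\log\log v_{n_j}\sim(1+\varepsilon)\log j$, letting $\varepsilon\to0$ concludes. $\square$

## 5. Sharpness of the cumulant condition

Ordinary Brillinger mixing, with no restriction on the growth in $k$, gives the central limit theorem for each function. For the representation and for (16), the growth in (3) is the exact threshold.

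**Theorem 10.** *Let $1\le b_1\le b_2\le\cdots$ tend to infinity. There is a simple stationary point process $\mathbf X$ on $\mathbb R^d$, with intensity $1$ and*

$$|\gamma^{(k)}|\big([0,1]^d\times\mathbb R^{d(k-1)}\big)\le k!\,b_k^{k-1},\qquad k\ge1,\tag{19}$$

*which has the following two properties.*

*(i) For some countable, uniformly bounded class which is Donsker for the uniform law on $W=[0,1]^d$, the supremum norm of the left side of (16) tends to infinity in probability along a sequence $r_j\to\infty$.*

*(ii) $\mathbf X$ is not a finite signed sum, under any coupling, of stationary Poisson cluster processes with $\sum_\ell\ell^2\nu^Q_\ell([0,1]^d)<\infty$.*

*Proof.* We hide a random codeword in a Poisson pattern, in such a way that cumulants of low order do not detect it.

For a series $D(h)=\sum_k\int h^{\otimes k}\mathrm dD_k$ with finite symmetric signed measures $D_k$, write $\|D\|_\tau=\sum_k\tau^k\|D_k\|_{\rm TV}$. This norm is submultiplicative.

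*Step 1: one box.* Fix $\lambda\in(0,1]$, $\delta\in(0,1/2)$ and a large integer $M$. Put $n=M^d$ and $K=\lfloor\delta n\rfloor\ge2$. Let $\mathsf h$ be the binary entropy in bits, and $s=\lceil\mathsf h(\delta)n\rceil$.

We use the Gilbert-Varshamov construction. Since $\sum_{i<K}\binom ni<2^s$, we can choose greedily $x_1,\dots,x_n\in\mathbb F_2^s$ such that any $K$ of them are linearly independent. For uniform $x\in\mathbb F_2^s$, the signs $w_i=(-1)^{\langle x_i,x\rangle}$ are uniform and $K$-wise independent. The word $w$ takes at most $2^s$ values.

Cut $B=[0,M)^d$ into $n$ unit cells. Let $\chi_i$ equal $+1$ and $-1$ on the left and right halves of cell $i$, and $0$ elsewhere. Give the cells independent Poisson($\lambda$) numbers of points, independent of $w$. If cell $i$ has exactly one point, place it uniformly in $\{\chi_i=w_i\}$. Otherwise, place its points independently and uniformly in the cell. Call the result $\mathbf Z$.

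On any $K$ cells, $\mathbf Z$ is Poisson with intensity $\lambda$. Hence the series

$$D(h)=e^{-\lambda\int_Bh}\ \mathrm E\prod_{u\in\mathbf Z}(1+h(u))-1$$

has no terms of degree at most $K$. The total count is Poisson($\lambda n$), so $\|D\|_1\le e^{2n}$. With $\tau=e^{-3/\delta}$, this gives

$$\|D\|_\tau\le\tau^{K+1}e^{2n}\le e^{-n}.\tag{20}$$

*Step 2: a stationary version.* For small $\beta>0$, there is a stationary point process $\mathbf H$ with product densities

$$\beta^k\prod_{i<i'}\mathbf 1(\|u_i-u_{i'}\|_\infty\ge1)$$

(Ambartzumian and Sukiasian, 1991; Kuna et al., 2007). Its cumulant densities are $\beta^k$ times the hard-core Ursell functions. By Penrose (1967), these functions are bounded in modulus by the number of spanning trees of the graph joining points at distance less than $1$. Integrating out $k-1$ variables gives at most $\beta^kk^{k-2}2^{d(k-1)}$. This is at most $k!$ if $e2^d\beta\le1$. So $\mathbf H$ satisfies (3) with $b=1$ and Lebesgue measure.

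The boxes $Mc+B$, $c\in\mathbf H$, are disjoint. Fill them with independent translated copies of $\mathbf Z$, and fill their complement with a Poisson process of intensity $\lambda$. The result $\mathbf X^*$ is simple and stationary, and has intensity $\lambda$ even conditionally on $\mathbf H$.

Let $D_c$ be the translate of $D$ by $Mc$. Let $h$ be supported in $V=[0,T]^d$, with $\|h\|_\infty\le\tau$. Then $D_c(h)=0$ for $c$ outside $V'=[-1,T/M]^d$. Condition on $\mathbf H$, then apply (5) to $\mathbf H$ and the function $c\mapsto D_c(h)$. We get

$$\log\mathrm E\prod_{u\in\mathbf X^*}(1+h(u))=\lambda\int h+\sum_{l\ge1}\frac1{l!}\int_{(V')^l}D_{c_1}(h)\cdots D_{c_l}(h)\,\gamma^{(l)}_{\mathbf H}(\mathrm dc).$$

The last series has no terms of degree at most $K$. By (20), its norm $\|\cdot\|_\tau$ is at most $|V'|\sum_le^{-nl}\le|V'|$. Identifying homogeneous terms shows that $\gamma^{(k)}_{\mathbf X^*}=0$ for $2\le k\le K$, and that $|\gamma^{(k)}_{\mathbf X^*}|(V^k)\le k!\,\tau^{-k}|V'|$ for $k>K$. Divide by $|V|$ and let $T\to\infty$. Stationarity and Fatou's lemma give

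$$|\gamma^{(k)}_{\mathbf X^*}|\big([0,1]^d\times\mathbb R^{d(k-1)}\big)\le k!\,\tau^{-k}\,\mathbf 1(k>K),\qquad k\ge2.\tag{21}$$

*Step 3: all scales.* For $j\ge1$, take $\lambda_j=2^{-j}$, and choose $\delta_j$ with $j^{1+d/2}\sqrt{\mathsf h(\delta_j)}\le4^{-j}$. The other objects at scale $j$ also carry the index $j$. Set

$$r_j=jM_j,\qquad a_j=j^{1+d/2}\,2^j\,n_j^{-1/2},\qquad g_{y,w}=\sum_iw_i\chi_i(\cdot-y).$$

Let $\mathcal F_j$ consist of the functions $a_jg_{y,w}(r_j\,\cdot)$, where $w$ is a possible word and $y\in n_j^{-1}\mathbb Z^d\cap[0,r_j-M_j]^d$. These functions are supported in $[0,1]^d$, have mean zero and are bounded by $a_j$.

The number of shifts $y$ is polynomial in $M_j$. We can therefore choose $M_j$ so large that $K_j\ge2$, $b_{K_j}\ge2^j\tau_j^{-2}$ and $\log(2|\mathcal F_j|)\le\mathsf h(\delta_j)n_j$. In particular,

$$a_j\sqrt{\log(2|\mathcal F_j|)}\le2^{-j}.\tag{22}$$

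Let $\mathbf X=\sum_j\mathbf X_j^*$, with independent terms. This process is simple and stationary with intensity $1$. Its cumulant measures are the sums of those of the terms, since the moment measures of the partial sums converge monotonically. For $k>K_j$ we have $\tau_j^{-k}\le2^{-j}b_k^{k-1}$, so (21) gives (19).

The class $\mathcal F=\bigcup_j\mathcal F_j$ is uniformly bounded by (22). By Hoeffding's lemma and (22), the empirical process of an independent sample of any size has expected supremum norm at most $\sqrt2\,2^{-j}$ on $\mathcal F_j$. Thus it is uniformly small outside a finite subclass, and $\mathcal F$ is Donsker.

*Step 4: large innovations.* By Chebyshev's inequality, $\mathbf H_j$ has a point $c$ in $[0,j-1]^d$ with probability tending to $1$. Condition on such an $\mathbf H_j$. Put $y=M_jc$, and let $w$ be the word used in that box.

Given $w$, the sum of $g_{y,w}$ over $\mathbf X_j^*$ consists of $n_j$ independent cell contributions. Each has mean $\lambda_je^{-\lambda_j}$ and second moment $\lambda_j$. The other scales are independent of $(y,w)$ and have $\gamma^{(2)}=0$, so together they add a centred term of variance at most $n_j$.

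Rounding $y$ down to the grid changes $g_{y,w}$ only within a set of volume $\mathcal O(1)$ determined by $y$. This changes the sum by $\mathcal O_{\mathrm P}(1)$. As $r_j^d=j^dn_j$, we conclude that

$$r_j^{-d/2}\max_{f\in\mathcal F_j}\big|I_{r_jW}\big(\mathbf X;f(\cdot/r_j)\big)\big|\ge\frac{a_j\big(2^{-j}e^{-1}n_j-\mathcal O_{\mathrm P}(\sqrt{n_j})\big)}{j^{d/2}\sqrt{n_j}}=\frac je-\mathcal O_{\mathrm P}(1).\tag{23}$$

This proves (i).

For a cluster process $\mathbf Y$ as in (ii), we have $\int\xi(r_jW)^2Q(\mathrm d\xi)\le\sum_\ell\ell^2\nu_\ell^Q(r_jW)=\mathcal O(r_j^d)$. Symmetrize with one random sign per cluster and apply Hoeffding's lemma to the signs. With (22), this gives

$$\mathrm E\max_{f\in\mathcal F_j}\big|I_{r_jW}\big(\mathbf Y;f(\cdot/r_j)\big)\big|=\mathcal O\big(2^{-j}r_j^{d/2}\big).$$

Any finite signed sum of such processes obeys the same bound, which contradicts (23). $\square$
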